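# Bridging Offline Reinforcement Learning and Imitation Learning for Every Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Rashidinejad et al. (2021) describe the composition of an offline dataset by the single-policy concentrability coefficient $C$, and analyze pessimistic value iteration against deterministic experts. We determine the minimax rate when the expert may randomize. Consider a discounted Markov decision process with $S$ states and effective horizon $H$, a dataset of $N$ samples, and an expert that uses at most $k$ actions per state. Up to logarithmic factors, the minimax sub-optimality is
$$\min\Big\{Hp,\ \sqrt{pH^3SkC/N}\Big\},\qquad p=\min\{1,\ H(C-1)+HS/N\}.$$
One algorithm attains this rate for all $C$ and $k$, without knowing them or the initial distribution. The upper bound follows from an oracle inequality that holds against every policy and under every data distribution, with no dependence on the size of the action space.

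## 1 Introduction

Offline reinforcement learning (RL) asks for a good policy from a fixed set of transitions. Sharp rates for tabular Markov decision processes (MDPs) have been published for two kinds of data.

- **Expert data.** Imitation has sub-optimality of order $1/N$. This holds even for randomized experts, with no dependence on the number of actions (Rajaraman et al., 2020).
- **Covering data.** If the data cover a deterministic optimal policy with coefficient $C$, value iteration with lower confidence bounds (LCB) has sub-optimality $\widetilde O(\sqrt{H^3SC/N})$ (Li et al., 2024).

Rashidinejad et al. (2021) proposed to connect the two by letting $C$ decrease to one. Their main result for MDPs (Theorem 6) gives $\widetilde O(\sqrt{H^5SC/N})$ in general, and $\widetilde O(H^4S/N)$ when $C-1=\widetilde O(H/N)$. They conjectured a dependence on $C-1$ in between. Their experts are deterministic throughout.

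### 1.1 Motivating questions

Randomization changes the problem. When the expert is deterministic and $C\approx1$, a rarely logged action is usually a mistake. A randomized expert may take only rare actions, and pessimism discards all of them. Moreover, one dataset can be exact expert data for one policy, nearly expert data for a better one, and covering data for the best.

**Question 1 (Statistical limit).** How does the optimal rate depend jointly on the data composition and on the expert's randomization?

**Question 2 (Adaptivity).** Can one algorithm compete with all experts at once, each at its own optimal rate?

### 1.2 Main results

We answer both questions up to logarithmic factors. Define
$$\mathsf R(N)=\min\Big\{Hp,\sqrt{pH^3SkC/N}\Big\},\qquad p=\min\{1,H(C-1)+HS/N\}.\tag{1}$$
Theorem 1 and Corollary 1 show that one algorithm achieves $\mathsf R(N)$. Theorem 2 gives the matching lower bound. The rate has four regimes.

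| Data composition | Minimax sub-optimality |
|---|---|
| $C-1\le S/N$ | $H^2S/N$ |
| $S/N\le C-1\le Sk/N$ | $H^2(C-1)$ |
| $Sk/N\le C-1\le 1/H$ | $H^2\sqrt{Sk(C-1)/N}$ |
| $1/H\le C-1$ | $\min\{H,\sqrt{H^3SkC/N}\}$ |

*Table 1: Rates for $N\ge HSk$, without logarithmic factors.*

The second regime exists only for randomized experts, and widens as $k$ grows. The special case $k=1$ already improves both bounds of Rashidinejad et al. It also improves the bound of Li et al. by the factor $\sqrt p$.

The algorithm needs the same inputs as pessimistic value iteration. Its output, however, is a randomized, history-dependent policy. The lower bound applies to such outputs too.

**Notation.** We write $x\lesssim y$ if $x\le cy$ for a universal constant $c$. Measures are row vectors and functions are column vectors. Products and square roots of functions are entrywise. The map $\operatorname{clip}$ is the projection onto $[0,1]$.

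## 2 Background and problem formulation

### 2.1 Markov decision processes

An MDP has $S$ states, a finite or countable action set $\mathcal A$, transition rows $P_{s,a}$, rewards in $[0,1]$ with means $r(s,a)$, an initial distribution $\rho$, and a discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$.

A policy $\pi$ has expected discounted return $J(\pi)$ and occupancy measure
$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,a_t=a).$$
For every function $f$ on states,
$$\rho f=H\sum_{s,a}d^\pi(s,a)\big(f(s)-\gamma P_{s,a}f\big).\tag{2}$$
By (2), the stationary policy $d^\pi(s,a)/d^\pi(s)$ has the same occupancy measure and return as $\pi$.

We use an equivalent description by *episodes*. After each action, the episode ends with probability $1-\gamma$, and its *payoff* is the last reward. The expected payoff is $J(\pi)/H$. The expected number of visits to $(s,a)$ is $Hd^\pi(s,a)$.

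### 2.2 Offline data and data composition

The dataset $\mathcal D$ contains $N$ independent tuples $(s,a,r,s')$, with $(s,a)$ drawn from an unknown distribution $\mu$. We do not assume that $\mu$ is the occupancy measure of any policy. Let $\beta(a|s)=\mu(s,a)/\mu(s)$, defined arbitrarily when $\mu(s)=0$. Set
$$C^\pi=\sup_{s,a}\frac{d^\pi(s,a)}{\mu(s,a)},\qquad \Delta^\pi=\tfrac12\|d^\pi-\mu\|_1,$$
with $0/0=0$. Then $\Delta^\pi\le1-1/C^\pi\le C^\pi-1$.

## 3 A warm-up: why does LCB fail with a randomized expert?

The bandit LCB rule of Rashidinejad et al. (Algorithm 1, with $\delta=1/N$) maximizes $\hat r(a)-\sqrt{\log(2|\mathcal A|N)/(2N(a))}$. Here $N(a)$ is the count of arm $a$ and $\hat r(a)$ is its empirical mean. Unseen arms receive the index $-1$.

**Proposition 1 (Failure of LCB).** *There is a sequence of bandits with randomized optimal policies satisfying $C^\pi=1+O(\log^2N/N)$, on which the expected sub-optimality of LCB tends to $1$.*

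The proof is in Appendix A. In that example no good arm can be evaluated alone, yet replaying a random logged action is nearly optimal. This suggests imitating by default, and using confidence bounds to decide when to stop.

## 4 Imitation and LCB in Markov decision processes

### 4.1 Imitation with an LCB exit

Let $\ell=4\log(2SN)$ and $L=c_0\ell$, where $c_0$ is a sufficiently large universal constant. Take disjoint parts $\mathcal D_1,\dots,\mathcal D_5$ of $\mathcal D$, each of size $n=\lfloor N/5\rfloor$. For a state or state-action pair $z$, let $n_i(z)$ be its count in $\mathcal D_i$, and put
$$\kappa(z)=\min\{1,L/n_1(z)\}.$$
For a list $y\in[-1,1]^t$ with mean $\bar y$ and variance $\hat\sigma^2=t^{-1}\sum_i(y_i-\bar y)^2$, define
$$\mathsf{lo}_j[y]=\max_{0<\lambda\le1/4}\Big\{\bar y-\lambda\hat\sigma^2-\frac{jL}{\lambda t}\Big\}.$$
An empty list has value $-\infty$. By Lemma 7, each fixed-point equation below is given by a $\gamma$-contraction of $[0,1]^S$.

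**Step 1: a pessimistic policy.** Using lists formed from the samples of $\mathcal D_1$ at $(s,a)$, solve
$$v(s)=\operatorname{clip}\max_a\mathsf{lo}_1\big[(1-\gamma)r+\gamma v(s')\big].$$
Let $\pi_{\rm lcb}(s)$ be a maximizer. For each $\theta\in\{2^{-j}:0\le j\le\log_2N\}$, also solve
$$f_\theta(s)=\operatorname{clip}\min_a\big\{\kappa(s,a)/\theta-\mathsf{lo}_1[-\gamma f_\theta(s')]\big\}.$$
Let $u(s)$ be the smallest $\theta$ with $f_\theta(s)\le1/2$, or $1$ if there is none. We will evaluate imitation at $s$ to precision $\sqrt{u(s)}$.

**Excursions.** Arrange the samples at each state in a stack. Given a set of *closed* states, let $\chi(x)=1$ if $x$ is closed and $\chi(x)=\kappa(x)$ otherwise. An excursion from $s$ starts at $x=s$ and repeats the following moves.

1. With probability $\chi(x)$, it *stops* with payoff $v(x)$.
2. Otherwise it reads the next sample $(x,a,r,x')$ from the stack at $x$. With probability $1-\gamma$, it stops with payoff $r$.
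3. Otherwise it moves to $x'$. If $x'=s$, the excursion *returns* and is over.

**Step 2: screening.** For each $s$ with $\kappa(s)<1$, rewind the stacks of $\mathcal D_2$ and begin with no closed states. Run $T(s)=\lceil n_1(s)/256\rceil$ excursions from $s$.

- After each excursion, close every $x$ at which this run has read at least $L/(8\kappa(x))$ samples.
- At the end, close $s$ if fewer than $2^{-15}L/u(s)$ excursions stopped.

Let $\mathcal K$ be the set of states closed in some run. From now on, $\chi$ refers to $\mathcal K$. Call $s$ *open* if $\chi(s)<1$.

**Step 3: evaluation.** For each open $s$, rewind $\mathcal D_3$ and run $T'(s)=\lceil T(s)/8\rceil$ excursions from $s$. Put
$$\overline B(s)=\operatorname{clip}\big(\text{average payoff of those that stopped}+\sqrt{u(s)}\big).$$
Let $Y_t$ be the payoff of excursion $t$ if it stopped, and $\overline B(s)$ if it returned. Let $a_t$ be the first action it read. For $F\subseteq\mathcal A$, put
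$$G_t^F=\mathbf 1\{a_t\notin F\}\,(v(s)-Y_t),$$
with $G^F_t=0$ if no action was read. If a stack runs out in Steps 2–3, or an average is undefined, output $\pi_{\rm lcb}$.

**Step 4: certified gains.** Set $D(s)=0$ at states that are not open. At open states, solve
$$D(s)=\operatorname{clip}\max_{F\subseteq\{a:\kappa(s,a)<1\}}\Big\{\mathsf{lo}_{|F|+1}[G^F]+(1-\kappa(s))\,\mathsf{lo}_{|F|+1}\big[\gamma\mathbf 1\{a\in F\}D(s')\big]\Big\}.\tag{3}$$
The second list uses all samples of $\mathcal D_4$ at $s$. Let $\widehat F(s)$ be a maximizer if $D(s)>0$, and let $\widehat F(s)=\mathcal A$ otherwise.

**Step 5: the output $\hat\pi$.** At state $s$, the policy switches permanently to $\pi_{\rm lcb}$ with probability $\chi(s)$. Otherwise it reads the next unused action logged at $s$ in $\mathcal D_5$. It plays this action if it lies in $\widehat F(s)$. If it does not, or if none is left, the policy switches permanently to $\pi_{\rm lcb}$.

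### 4.2 Performance guarantees

**Theorem 1 (Sub-optimality against every policy).** *For every MDP, data distribution $\mu$, policy $\pi$ and set $\mathcal C\subseteq\operatorname{supp}\mu$,*
$$J(\pi)-\mathbb E J(\hat\pi)\lesssim\min\Bigg\{Hp^\pi,\ \sqrt{\frac{p^\pi H^3L}{N}\sum_{(s,a)\in\mathcal C}\frac{d^\pi(s,a)}{\mu(s,a)}}+H^2d^\pi(\mathcal C^c)\Bigg\},$$
*where $p^\pi=\min\{1,H\Delta^\pi+HSL/N\}$. The expectation is over the data and the algorithm's coins.*

Taking $\mathcal C=\operatorname{supp}d^\pi$ gives the rate (1).

**Corollary 1.** *If $C^\pi\le C$ and $\pi$ uses at most $k$ actions per state, then*
$$J(\pi)-\mathbb EJ(\hat\pi)\lesssim\mathsf R(N/L)\le L\,\mathsf R(N).$$

**Remark 1.** Theorem 1 needs neither bounded concentrability nor finite support. It applies, for example, to softmax experts, with $\mathcal C$ containing their likely actions.

**Remark 2.** Li et al. state their bound with $C_{\rm clip}=\max_{s,a}\min\{d^\pi(s,a),1/S\}/\mu(s,a)$. For deterministic $\pi$, the sum in Theorem 1 is at most $2SC_{\rm clip}$. In expectation, this version of their bound therefore also improves by the factor $\sqrt{p^\pi}$.

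### 4.3 Information-theoretic lower bound

Let $\mathsf{MDP}(S,k,C)$ contain the instances with $S$ states and discount $\gamma$ in which some optimal policy $\pi^\star$ uses at most $k$ actions per state and has $C^{\pi^\star}\le C$.

**Theorem 2 (Information-theoretic limit).** *For $S\ge3$, $\gamma\ge1/2$ and all $k,C,N\ge1$,*
$$\inf_{\hat\pi}\sup_{\mathsf{MDP}(S,k,C)}\mathbb E[J(\pi^\star)-J(\hat\pi)]\gtrsim\frac{\mathsf R(N)}{\log(4k)}.$$
*This holds with $2k$ actions, even if the learner knows $\rho$ and may output any history-dependent policy.*

The lower bound of Rashidinejad et al. (Theorem 7) has the term $\sqrt{H^3S(C-1)/N}$. In the third regime of Table 1, the true rate exceeds this term by the factor $\sqrt{Hk}$.

### 4.4 Architecture of the proof

**Coupling.** The policy $\pi$ and imitation can be made to agree for a whole episode, except with probability $O(p^\pi)$. Statistical error is paid mainly on the remaining episodes. This produces the factor $\sqrt{p^\pi}$.

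**Screening.** Since $\mu$ is arbitrary, imitation may enter regions with little data. We add mass to $\mu$ until outflow dominates inflow at every state. The states whose mass doubles are rarely reached (Lemma 3), and Step 2 closes no other states (Lemma 5).

**Evaluation.** Adaptivity requires evaluating imitation as precisely as the best covered policy. An electrical-network argument shows that a well-covered route out of $s$ forces many imitation excursions to escape from $s$ (Lemma 4). These excursions supply the required precision.

## 5 Related work

**Pessimism.** The closest works are Rashidinejad et al. (2021) and Li et al. (2024). Related guarantees appear in Jin et al. (2021), Xie et al. (2021) and Yin and Wang (2021). Our function $v$ is a variant of the Bernstein-type iteration of Li et al. Its analysis uses empirical Bernstein bounds (Maurer and Pontil, 2009), total variance (Azar et al., 2013) and absorbing-state decoupling (Agarwal et al., 2020).

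**Imitation and safe improvement.** Rajaraman et al. (2020) obtained the fast rate for randomized experts by treating logged actions as fresh draws from the expert. Step 5 uses their idea. Kumar et al. (2022) compare behavior cloning with offline RL, with a cloning error linear in $C-1$. Leaving a baseline only when the data justify it is the principle of safe policy improvement (Petrik et al., 2016; Laroche et al., 2019; Cheng et al., 2022). Simão et al. (2020) allow an unknown baseline, at a cost that grows with the number of actions and decays at the square-root rate.

**Simulation and Markov chains.** Assembling trajectories from logged transitions goes back to Fonteneau et al. (2010), and our stacks are queues in the sense of Mandel et al. (2016). Lemmas 3 and 4 adapt classical arguments on excessive measures (Kemeny et al., 1976) and on flows generated by random paths (Lyons and Peres, 2016).

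## 6 Discussion

A single algorithm is minimax optimal, up to logarithms, for every data composition and every support size of the expert. Three questions remain.

- **Stationary outputs.** We do not know whether a stationary policy can satisfy Theorem 1.
- **Logarithms and computation.** A logarithmic gap remains. We have not optimized the constants or the search over sets in (3).
- **Unmodified LCB.** We attain the dependence on $C-1$ conjectured by Rashidinejad et al., but with a different algorithm. We do not decide their conjecture for LCB itself with deterministic experts.

## A Proof of Proposition 1

Arm $0$ has reward $0$ and data mass $\epsilon=\log^2N/N$. Another $N^3$ arms have reward $1$ and share the remaining mass equally. The uniform policy on these arms is optimal and has $C^\pi=1/(1-\epsilon)$.

With probability tending to one, no good arm is seen twice and $N(0)\ge\frac12\log^2N$. For large $N$, every good arm then has index at most $-1$. Arm $0$ has index $-O(1/\sqrt{\log N})$, so LCB selects it. ∎

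## B Proofs for MDPs

Theorem 1 is trivial for $N<5$, so its proof assumes $N\ge5$. Put $m=n\mu$. "With high probability" means with probability $1-O(1/N)$. Each lemma is stated on the good events of the preceding ones. Lemmas 7–10 are proved in Appendix C.

Given the state counts, each stack is an independent i.i.d. sequence with actions drawn from $\beta$. For the analysis, we extend the stacks of $\mathcal D_2$, $\mathcal D_3$ and $\mathcal D_5$ to infinite i.i.d. sequences. We then show that the added samples are unlikely to be read.

### B.1 Counts and the pessimistic policy

**Lemma 1.** *With high probability, every state or pair $z$ satisfies $\kappa(z)\le2L/m(z)$. Moreover, if $\kappa(z)<1$, then $m(z)/2\le n_i(z)\le2m(z)$ for $i=1$, and for all $i\le5$ when $z$ is a state.*

*Proof.* At most $N$ choices of $z$ have $m(z)\ge L/8$. For each of them, the Chernoff bound gives the two-sided estimates except with probability $10e^{-L/64}$.

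For any other $z$, the first claim is trivial, and
$$\mathbb P(n_1(z)\ge L)\le(em(z)/L)^L\le m(z)2^{1-L}.$$
A union bound finishes the proof, since $\sum_zm(z)=2n$. ∎

**Lemma 2.** *With high probability, the following statements hold.*

(a) *The expected payoff of $\pi_{\rm lcb}$ from $s$ is at least $v(s)$.*

(b) *If $f_\theta(x)<1$, some action $a$ satisfies $f_\theta(x)\ge\kappa(x,a)/\theta+\gamma P_{x,a}f_\theta$.*

(c) *Take any set $\mathcal C$ and an episode of any policy from $s$, with expected payoff $y$. Let $\tau$ be the first time it selects a pair outside $\mathcal C$. Put $z=\mathbb P(\tau<\infty)$ and $U=\mathbb E\sum_{t<\tau}\kappa(s_t,a_t)$, summing within the episode. Then*
$$y-v(s)\lesssim\sqrt U+z,\qquad\sqrt{u(s)}\lesssim\sqrt U+z.$$

*Proof.* Condition on the state-action pairs in $\mathcal D_1$. Apply Lemmas 7 and 8, with a union bound over observed pairs, scales $\theta$ and grid points. Every $\mathsf{lo}_1$ in Step 1 then lies below its population mean. When $\kappa=\kappa(s,a)<1$, the gap is $O(\sigma\sqrt\kappa+\kappa)$, where $\sigma^2$ is the population variance of the list entries.

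This gives (b). It also gives $v(s)\le(1-\gamma)r(s,a)+\gamma P_{s,a}v$ for $a=\pi_{\rm lcb}(s)$, and iterating proves (a). In addition, for every pair,
$$(1-\gamma)r(s,a)+\gamma P_{s,a}v-v(s)\lesssim\sigma\sqrt\kappa+\kappa,\qquad f_\theta(s)-\gamma P_{s,a}f_\theta\lesssim\sigma\sqrt\kappa+\kappa/\theta,\tag{4}$$
each with its own $\sigma$. Both inequalities are trivial when $\kappa=1$.

For (c), let $X_t=v(s_t)$. Replace it by the payoff when the episode ends, and freeze it at time $\tau$. Use Lemma 9, with $a_t$ included in the history at time $t$. Before $\tau$, the conditional second moment of an increment is at least $\sigma^2$. Hence (4) and Cauchy–Schwarz give
$$A_+\lesssim\sqrt{\Sigma U}+U,\qquad\Sigma\le2+2A_+.$$
Thus $A_+\lesssim\sqrt U+U$. The first claim follows from $y-v(s)\le\min\{1,A_++z\}$.

Next take $X_t=f_\theta(s_t)$, set to $0$ when the episode ends and frozen at $\tau$. Now $\mathbb EX_\infty\le z$, so
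$$A_-\lesssim\sqrt{\Sigma U}+U/\theta,\qquad\Sigma\le z+2A_-.$$
Therefore $f_\theta(s)\le z+A_-\le c(U/\theta+z)$ for a universal $c\ge1$.

If $z>1/(4c)$, the second claim is trivial. Otherwise every scale $\theta\ge4cU$ has $f_\theta(s)\le1/2$. Also $U\ge(1-z)/N$, so $4cU$ is at least the smallest scale. Hence $u(s)\le8cU$. ∎

### B.2 Repairing the data distribution

Let $Q(s,\cdot)=\gamma\sum_a\beta(a|s)P_{s,a}$. This kernel describes an episode of $\beta$, whose end we regard as a move to an extra state $\dagger$. Viewing $m$ as a measure on states, define
$$\psi=(mQ-m)_+,\qquad\nu=m+\psi(I-Q)^{-1},\qquad\mathcal K_0=\{s:\nu(s)\ge2m(s)\}.$$
Then $\nu\ge m$ and $\nu(I-Q)=(m-mQ)_+\ge0$.

Fix $s$ with $m(s)>0$. Iterating $\nu(x)\ge\nu(s)Q(s,x)+\sum_{y\ne s}\nu(y)Q(y,x)$ gives
$$\mathbb E_s^\beta[\text{number of visits to }x\text{ before returning to }s]\le\nu(x)/\nu(s).\tag{5}$$

**Lemma 3.** *Let $h(s)$ be the probability that an episode of $\beta$ from $s$ visits $\mathcal K_0$. Then $\rho h\le4H\Delta^\pi$ for every policy $\pi$.*

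*Proof.* By (2), every $f\in[0,1]^S$ satisfies
$$\big|\rho f/H-m(I-Q)f/n\big|\le2\Delta^\pi.\tag{6}$$
Taking $f=\mathbf 1\{\psi>0\}$ gives $\|\psi\|_1\le2n\Delta^\pi$.

The function $(I-Q)h$ is nonnegative and vanishes off $\mathcal K_0$. On $\mathcal K_0$ we have $m\le\psi(I-Q)^{-1}$. Hence $m(I-Q)h\le\psi h\le2n\Delta^\pi$. Now apply (6) to $h$. ∎

**Lemma 4.** *Suppose $s\notin\mathcal K_0$ and $\kappa(s)<1$. For any closed set, an excursion from $s$ stops with probability at least $L/(16\,m(s)u(s))$.*

*Proof.* The probability is at least $\kappa(s)\ge L/(2m(s))$, which settles the case $u(s)=1$. It is also at least the probability $b$ that an episode of $\beta$ from $s$ never returns. Assume $u(s)=\theta<1$.

Let $f(x)$ be the probability that an episode of $\beta$ from $x$ visits $s$. Thus $f(s)=1$, $f(\dagger)=0$ and $(I-Q)f=b\mathbf 1_s$. Write $\widetilde P$ for the transition law including $\dagger$, and define
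$$\mathcal E=\sum_{x,a,y}m(x,a)\widetilde P(y|x,a)\,(f(x)-f(y))^2.$$
Since $m\le\nu$ and $\nu Q\le\nu$, expanding the square gives
$$\mathcal E\le(\nu Q-\nu)f^2+2\nu\big(f\cdot(I-Q)f\big)\le2\nu(s)b\le4m(s)b.\tag{7}$$

To bound $\mathcal E$ from below, start at $s$ and play the actions $a(x)$ of Lemma 2(b). Halt at $\dagger$ or at a state with $f_\theta=1$. Let $g(x)$ be the expected number of actions taken at $x$. Iterating Lemma 2(b) gives
$$\theta^{-1}\sum_xg(x)\kappa(x,a(x))+\mathbb P(\text{halt before }\dagger)\le f_\theta(s)\le\tfrac12.\tag{8}$$

Erase the loops of this path. Let $i(x,y)$ be the probability that the erased path uses the edge $(x,y)$. Then
$$\sum_yi(x,y)\le1,\qquad i(x,y)\le g(x)\widetilde P(y|x,a(x)).$$
Telescoping along the erased path and using (8) gives $\sum_{x,y} i(x,y)(f(x)-f(y))\ge1/2$. By Cauchy–Schwarz,
$$\frac14\le\mathcal E\sum_{x,y}\frac{i(x,y)^2}{m(x,a(x))\widetilde P(y|x,a(x))}\le\mathcal E\sum_x\frac{g(x)}{m(x,a(x))}\le\frac{\mathcal E\theta}{L}.$$
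The last step uses (8) and $1/m\le2\kappa/L$, which holds because the pairs played have $\kappa<1$. Combining this with (7) proves the claim. ∎

### B.3 Screening and evaluation

An *acceptance rule* is a function $\phi(s,a)\in[0,1]$, and we identify sets of actions with their indicators. At $s$, the rule switches with probability $\chi(s)$. Otherwise it draws $a\sim\beta(\cdot|s)$, plays it with probability $\phi(s,a)$, and switches if it does not play it. A switch at $s$ ends the episode with payoff $v(s)$.

Let $w^\phi(s)$ be the expected payoff of the rule from $s$. Let $B$ denote $w^\phi$ for $\phi\equiv1$.

**Lemma 5.** *With high probability, Steps 2–3 complete, $\mathcal K\subseteq\mathcal K_0$, and every open $s$ satisfies*
$$0\le\overline B(s)-B(s)\le2\sqrt{u(s)}.$$

*Proof.* Fix $s$ and $x$ with $\kappa(s),\kappa(x)<1$. Let $Z_t$ be $\kappa(x)$ times the number of samples read at $x$ in the $t$-th excursion from $s$. Let $\bar Z_t$ be its mean given the earlier excursions.

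Conditionally on being positive, the number of reads is geometric with success probability at least $\kappa(x)$. Such a variable, with success probability $q$, has mean $1/q$ and $j$-th moment at most $j!/q^j$. So the conditional $j$-th moment of $Z_t$ is at most $j!\bar Z_t$, and Lemma 10 applies. It also applies to the indicators of stopping. We assume its conclusions for all $s,x$ in both steps, which fails with probability $O(S^2e^{-\ell})$.

*The stacks suffice in Step 2.* The stack at $x$ has at least $n_1(x)/4$ samples. If $x$ is not closed before an excursion, fewer than $n_1(x)/8$ have been read. That excursion reads at least $n_1(x)/8$ more with probability at most $(1-\kappa(x))^{n_1(x)/8}\le e^{-L/8}$. Take a union bound over $x$ and the at most $N$ excursions.

*Only states of $\mathcal K_0$ are closed.* We have $m(s)/512\le T(s)\le m(s)/64$. For $x\notin\mathcal K_0$, (5) gives
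$$\sum_t\bar Z_t\le\kappa(x)T(s)\frac{2m(x)}{m(s)}\le\frac L{16}.$$
Thus $\sum_tZ_t\le3L/32+3\ell<L/8$, and $x$ is not closed by the first test.

For $s\notin\mathcal K_0$, Lemma 4 shows that the conditional stopping probabilities sum to at least $2^{-13}L/u(s)$. So at least $2^{-15}L/u(s)$ excursions stop, and $s$ passes the second test.

*Step 3 succeeds.* Let $s$ and $x$ be open. They passed the tests, so Lemma 10 implies two facts about the screening run from $s$:

- $\sum_t\bar Z_t\le L/2$;
- the conditional stopping probabilities sum to at least $2^{-16}L/u(s)$.

Enlarging the closed set to $\mathcal K$ can only reduce reads and increase stopping probabilities. Also $T/8\le T'\le T/4$. In Step 3 we therefore have $\sum_tZ_t\le3L/16+3\ell\le L/4$, so the stack at $x$ suffices. Moreover, at least $2^{-20}L/u(s)-3\ell\ge\ell/u(s)$ excursions stop.

By the Markov property,
$$B(s)=\mathbb E[\text{payoff};\text{stop}]+\mathbb P(\text{return})B(s).$$
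Given which excursions stop, their payoffs are thus i.i.d. with mean $B(s)$. By Hoeffding's inequality, their average is within $\sqrt{u(s)}$ of $B(s)$, except with probability $2e^{-2\ell}$. ∎

### B.4 Certified gains

For a rule $\phi$, define
$$\begin{aligned}
Q_\phi(s,\cdot)&=(1-\chi(s))\,\gamma\sum_a\beta(a|s)\phi(s,a)P_{s,a},\\
\eta_\phi(s)&=(1-\chi(s))\sum_a\beta(a|s)(1-\phi(s,a)),\\
g_\phi(s)&=(1-\chi(s))\sum_a\beta(a|s)(1-\phi(s,a))\big[v(s)-(1-\gamma)r(s,a)-\gamma P_{s,a}B\big].
\end{aligned}$$
These are the rule's kernel, rejection probability and one-step gain. They satisfy $|g_\phi|\le\eta_\phi$ and $g_\phi+Q_\phi D\le1$. Subtracting the Bellman equations of $w^\phi$ and $B$ gives
$$w^\phi-B=(I-Q_\phi)^{-1}g_\phi.\tag{9}$$

Also put
$$e_\phi=Q_\phi D^2-2D\cdot Q_\phi D+D^2,\qquad\alpha_\phi(s)=\kappa(s)\Big(1+\sum_a\phi(s,a)\Big).$$
Here $e_\phi$ is the second moment of the one-step increment of $D$, when $D$ is set to zero after a switch or the end of the episode. All five quantities are affine in $\phi$.

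**Lemma 6.** *With high probability, $w^{\widehat F}\ge B+D$. Moreover, every rule $\phi$ that vanishes on pairs with $\kappa(s,a)=1$ satisfies*
$$g_\phi+Q_\phi D-D\lesssim\eta_\phi\sqrt u+\sqrt{(\eta_\phi+e_\phi)\alpha_\phi}+\alpha_\phi.\tag{10}$$

*Proof.* At a state that is not open, $g_\phi$, $Q_\phi D$ and $D$ all vanish. Fix an open $s$. Both lists in (3) have length $\gtrsim n_1(s)$.

Apply Lemma 7 to both lists. For the first, round $\overline B(s)$ to a grid of mesh $1/N$. For the second, condition on Steps 1–3 and use Lemma 8. There are at most $N^{j-1}$ candidate sets with $|F|+1=j$. The total failure probability is therefore at most
$$8S(N+1)\sum_{j\ge1}N^{j-1}e^{-j\ell}\lesssim1/N.$$

Treat $\overline B(s)$ as a fixed parameter. By Lemma 5, the first list has population mean in $[g_F-2\eta_F\sqrt u,\,g_F]$. Its variance is at most $\eta_F$.

For the second list, $1-\kappa(s)$ times the mean equals $Q_FD$. By Jensen's inequality, $1-\kappa(s)$ times the variance is at most $e_F$.

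Writing $\operatorname{score}(F)$ for the expression maximized in (3), we conclude that
$$0\le g_F+Q_FD-\operatorname{score}(F)\lesssim\eta_F\sqrt u+\sqrt{(\eta_F+e_F)\alpha_F}+\alpha_F.$$

The left inequality gives $D\le g_{\widehat F}+Q_{\widehat F}D$ wherever $D>0$. Where $D=0$, the same inequality holds because $g_{\mathcal A}=0$. By (9), $w^{\widehat F}\ge B+D$.

The right inequality gives (10) for sets wherever $D<1$. Where $D=1$, the left side of (10) is nonpositive. For a general rule, average over the sets $\{a:\phi(s,a)>t\}$, with $t$ uniform on $[0,1]$, and apply Cauchy–Schwarz. ∎

### B.5 Proof of Theorem 1

Condition on the state counts and on Steps 1–4, with all the good events holding.

**Replay.** To exhaust its stack at an open state $s$, the output must avoid the forced switch there at least $n_1(s)/4$ times. This has probability at most $e^{-L/4}$. With infinite stacks, its proposed actions are independent draws from $\beta$. Lemmas 2(a) and 6 therefore give
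$$\mathbb E_{\mathcal D_5}J(\hat\pi)/H\ge\rho(B+D)-1/N.\tag{11}$$

**Coupling.** We may take $\pi$ stationary. Write $d=d^\pi$ and $\phi_0=\min\{1,\pi/\beta\}$. Any rule $\phi\le\phi_0$ has $(1-\chi)\beta\phi\le\pi$. It can thus be coupled with $\pi$ so that the two agree until the rule switches.

Let $p_\phi$ be the probability of a switch, and let $\omega=\rho(I-Q_\phi)^{-1}$. The coupling gives $\omega(s)\le Hd(s)$.

The rule reaches $\mathcal K$ with probability at most $4H\Delta^\pi$, by Lemmas 3 and 5. The other causes of a switch are controlled by
$$\sum_sd(s)\kappa(s)\le\Delta^\pi+\frac{2SL}n,\qquad\sum_sd(s)\,\tfrac12\|\pi(\cdot|s)-\beta(\cdot|s)\|_1\le2\Delta^\pi.$$
The first inequality uses Lemma 1. The second is the triangle inequality through $\mu$. Since $\beta\phi_0=\min\{\beta,\pi\}$, we obtain
$$p_\phi\le7H\Delta^\pi+\frac{2HSL}n+H\sum_{s,a}d(s)\beta(a|s)\big(\phi_0-\phi\big)(s,a).\tag{12}$$

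**The first bound.** The rule that accepts everything also agrees with $\phi_0$ until $\phi_0$ switches. Hence
$$J(\pi)/H-\rho B\le p_{\phi_0}\lesssim p^\pi.\tag{13}$$

**The second bound.** Put
$$\Gamma=H\sum_{(s,a)\in\mathcal C}d(s,a)\kappa(s,a),\qquad\zeta=Hd(\mathcal C^c).$$
Take $\phi=\phi_0\,\mathbf 1\{(s,a)\in\mathcal C,\ \kappa(s,a)<1\}$. By (12), $p_\phi\lesssim p^\pi+\Gamma+\zeta$. Therefore
$$W:=\sqrt{p_\phi\Gamma}+\Gamma+\zeta\lesssim\sqrt{p^\pi\Gamma}+\Gamma+\zeta.$$

Condition on the history at a switch, and apply Lemma 2(c) to the remainder of the episode of $\pi$. The resulting quantities satisfy $\mathbb E[U;\text{switch}]\le\Gamma$ and $\mathbb E[z;\text{switch}]\le\zeta$. By Cauchy–Schwarz,
$$J(\pi)/H-\rho w^\phi\lesssim W,\qquad\omega(\eta_\phi\sqrt u)\lesssim W.\tag{14}$$

We next prove
$$\rho(w^\phi-B-D)\lesssim W.\tag{15}$$
By (9), the left side is at most $X:=\omega(g_\phi+Q_\phi D-D)_+$. We may assume that the left side is positive. Then $\rho D\le\omega g_\phi\le\omega\eta_\phi\le p_\phi$.

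Apply Lemma 9 to $D$ along the episode of the rule, with terminal value zero. It gives
$$\omega e_\phi\le2\rho D+2\omega(Q_\phi D-D)_+\le4p_\phi+2X.$$

Let $\mathcal C_s=\{a:(s,a)\in\mathcal C\}$. States with $\pi(\mathcal C_s|s)<1/2$ have total $\omega$-mass at most $2\zeta$, so they contribute at most $2\zeta$ to $X$. At every other state,
$$\alpha_\phi(s)\le6\sum_{a\in\mathcal C_s}\pi(a|s)\kappa(s,a).$$
Indeed, $\kappa(s)\le\kappa(s,a)$ for all $a$. When $\phi(s,a)>0$, Lemma 1 also gives
$$\kappa(s)\phi(s,a)\le\frac{2L\,\pi(a|s)}{m(s,a)}\le4\pi(a|s)\kappa(s,a).$$
The sum of $\omega(s)\alpha_\phi(s)$ over these states is thus at most $6\Gamma$.

Now (10), (14) and Cauchy–Schwarz yield $X\lesssim W+\sqrt{(p_\phi+X)\Gamma}$. Hence $X\lesssim W$, which proves (15).

**Putting the pieces together.** Combining (11), (13), (14), (15) and $D\ge0$ gives
$$\frac{J(\pi)-\mathbb E_{\mathcal D_5}J(\hat\pi)}H\lesssim\min\big\{p^\pi,\sqrt{p^\pi\Gamma}+\Gamma+\zeta\big\}+\frac1N.$$
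The additive $\Gamma$ can be dropped: either $\Gamma\le\sqrt{p^\pi\Gamma}$, or $p^\pi\le\sqrt{p^\pi\Gamma}$. By Lemma 1,
$$\Gamma\le\frac{2HL}n\sum_{(s,a)\in\mathcal C}\frac{d(s,a)}{\mu(s,a)}.$$
The bad events add $O(1/N)$. Terms of this order are absorbed, because $p^\pi\ge1/N$ and either $\zeta\ge1/2$ or the last sum is at least $1/2$. ∎

### B.6 Proof of Theorem 2

**Construction of hard instances.** There are $S'=S-2$ decision states and two absorbing states, $\oplus$ and $\ominus$. The reward is $1$ at $\oplus$ and $0$ elsewhere. The initial distribution puts mass $q/S'$ on each decision state and the rest on $\ominus$.

The actions are the pairs $(j,b)\in[k]\times\{\pm1\}$. At a decision state $s$, action $(j,b)$ leads to $\oplus$ with probability $\frac12+b\sigma_{s,j}\delta$, and to $\ominus$ otherwise. The signs $\sigma_{s,j}$ are unknown.

Let $\pi^\star$ be uniform over the $k$ correct actions $(j,\sigma_{s,j})$, with a fixed action at the absorbing states. It is optimal, and its state occupancy does not depend on the signs. A trajectory contains at most one decision. A wrong decision costs $2\delta\gamma H\ge\delta H$, whatever the policy does afterwards.

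**The data-composition term.** Assume $C>1$. Take $q=q_1:=\min\{1,H(C-1)\}$ and independent uniform signs.

Give every action at every decision state the data mass $q/(CHS'k)$. At the absorbing states, use $d^{\pi^\star}/C$. These masses sum to $(1+q/H)/C\le1$, and we place the remainder at $\ominus$. Then $C^{\pi^\star}\le C$, and $\mu$ does not depend on the signs. Set
$$\bar n=\frac{2qN}{CHS'k},\qquad\lambda=\log(4k),\qquad\delta=\frac{\min\{1,\bar n^{-1/2}\}}{64\lambda}.$$

Score a sample of action $(j,b)$ at $s$ as $b$ if it leads to $\oplus$, and as $-b$ otherwise. Let $Z_{s,j}$ be the total score. The posterior log-odds of $\sigma_{s,j}$ equal $Z_{s,j}\log\frac{1+2\delta}{1-2\delta}$. Their absolute value is at most $8\delta|Z_{s,j}|$.

Given the signs, $Z_{s,j}$ is a sum of $N$ independent variables in $[-1,1]$. It has mean $\pm2\delta\bar n$ and variance at most $\bar n$. By Bernstein's inequality, with probability at least $1-1/(2k)$,
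$$8\delta|Z_{s,j}|\le8\delta\big(2\delta\bar n+\sqrt{2\bar n\lambda}+2\lambda\big)\le1.$$
For a fixed $s$, this holds for all $j$ with probability at least $1/2$. Every action at $s$ is then wrong with posterior probability at least $1/(1+e)\ge1/4$. The Bayes risk is therefore at least
$$\frac{q_1\delta H}8\gtrsim\frac{\Psi(q_1)}{\log(4k)},\qquad\text{where }\Psi(q):=\min\Big\{Hq,\sqrt{qH^3SkC/N}\Big\}.$$
When $C=1$, we have $q_1=0$ and this bound is trivial.

**The missing-mass term.** Take $\delta=1/2$, $q=q_2:=\min\{1,HS'/(2N)\}$ and $\mu=d^{\pi^\star}$. Let $\sigma_{s,j}=\sigma_s$, with independent uniform signs $\sigma_s$.

Each decision state has data mass at most $1/(2N)$, so it is unseen with probability at least $1/2$. Its sign then remains uniform under the posterior. The Bayes risk is at least $Hq_2/8$.

**Putting the pieces together.** The function $\Psi$ is increasing and subadditive, and the $p$ in (1) satisfies $p\le q_1+6q_2$. Hence $\mathsf R(N)=\Psi(p)\le\Psi(q_1)+6Hq_2$. The two bounds above prove the theorem. ∎

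## C Auxiliary lemmas

These are versions of standard tools, stated in the forms used above.

**Lemma 7 (Confidence bound).** *The map $\mathsf{lo}_j$ is $1$-Lipschitz in the sup norm on $[-1,1]^t$.*

*Take $1\le t\le N$ i.i.d. observations and a fixed $[-1,1]$-valued function $Y$ of an observation. With probability at least $1-4e^{-j\ell}$, every $[-1,1]$-valued function $Y'$ with $\|Y'-Y\|_\infty\le1/N$ satisfies*
$$0\le\mathbb EY'-\mathsf{lo}_j[Y']\lesssim\sqrt{\operatorname{Var}(Y')\,jL/t}+jL/t.$$

*Proof.* The partial derivatives of $\bar y-\lambda\hat\sigma^2$ are $(1-2\lambda(y_i-\bar y))/t$. They are nonnegative and sum to one. This proves the Lipschitz claim.

Put $x=j\ell/t$ and $b=\bar Y-\mathsf{lo}_j[Y]$. Optimizing over $\lambda$ gives
$$\hat\sigma\sqrt{c_0x}+2c_0x\le b\le2\hat\sigma\sqrt{c_0x}+4c_0x.$$
Let $\sigma^2=\operatorname{Var}(Y)$, and apply Bernstein's inequality to $Y$ and $(Y-\mathbb EY)^2$. With the stated probability, both $|\bar Y-\mathbb EY|$ and $|\hat\sigma^2-\sigma^2|$ are $O(\sigma\sqrt x+x)$, with constants independent of $c_0$. It follows that $|\hat\sigma-\sigma|=O(\sqrt x)$.

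For large $c_0$ we thus have $|\bar Y-\mathbb EY|\le b/2$, and so
$$2/N\le b/2\le\mathbb EY-\mathsf{lo}_j[Y]\le3b/2.$$
Replacing $Y$ by $Y'$ changes the mean, the standard deviation and $\mathsf{lo}_j$ by at most $1/N$ each. ∎

**Lemma 8 (Decoupling).** *Let $\mathcal T$ be a $\gamma$-contraction of $[0,1]^S$ whose coordinate $x$ depends only on the samples at $x$. For each $s$, its fixed point is within $1/N$ of one of $N+1$ functions that do not depend on the samples at $s$.*

*Proof.* Replace coordinate $s$ of $\mathcal T$ by the constant $z$, and let $f^z$ be the new fixed point. Contraction gives $\|f^z-f^{z'}\|_\infty\le|z-z'|$. The original fixed point $f$ equals $f^{f(s)}$. Take $z\in\{0,1/N,\dots,1\}$. ∎

**Lemma 9 (Total variance).** *Let $X_t\in[0,1]$ be adapted and constant after a stopping time of finite mean. Let $\delta_t$ be the conditional mean of $X_{t+1}-X_t$. Put $A_\pm=\mathbb E\sum_t(\delta_t)_\pm$ and $\Sigma=\mathbb E\sum_t(X_{t+1}-X_t)^2$. Then*
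$$\mathbb EX_\infty-\mathbb EX_0=A_+-A_-,\qquad\Sigma\le\mathbb EX_\infty+2A_-\le2\mathbb EX_0+2A_+.$$

*Proof.* The identity follows by telescoping. Telescoping the squares gives $\Sigma=\mathbb EX_\infty^2-\mathbb EX_0^2-2\mathbb E\sum_tX_t\delta_t$, which yields the first inequality. The identity yields the second. ∎

**Lemma 10 (Multiplicative concentration).** *Let $Z_1,\dots,Z_T\ge0$ be adapted, with conditional means $\bar Z_t$. Suppose the conditional $j$-th moment of $Z_t$ is at most $j!\bar Z_t$ for all $j\ge2$. With probability at least $1-2e^{-\ell}$,*
$$\tfrac12\sum_t\bar Z_t-3\ell\le\sum_tZ_t\le\tfrac32\sum_t\bar Z_t+3\ell.$$

*Proof.* Expanding the exponential bounds the conditional means of $e^{Z_t/3}$ and $e^{-Z_t/3}$ by $e^{\bar Z_t/2}$ and $e^{-\bar Z_t/6}$, respectively. Apply Markov's inequality to the two resulting supermartingales. ∎
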